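\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\szabo}{Szab\'o}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\Blocks}{\mathcal{B}}
\newcommand{\States}{\mathcal{G}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On Superlinear Lower Bounds for Sink-Finding\\ in P-Cubes and P-Matroid USOs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borzechowski and Weber proved that a deterministic algorithm needs $n$ vertex evaluations to find the sink of an $n$-dimensional \emph{unique sink orientation (USO)} induced by a P-matroid. Their bound also holds for \emph{P-cubes}, the USOs induced by P-matrix linear complementarity problems. In this paper, we prove superlinear lower bounds for both classes. Every deterministic algorithm needs $\Omega((n/\log n)^{4/3})$ vertex evaluations on some $n$-dimensional P-cube. Every randomized algorithm needs $\Omega((n/\log n)^{7/6})$ vertex evaluations, even to succeed with probability $2^{-cn/\log n}$ for some constant $c>0$. Both bounds come from one construction, which hides $\Theta(n/\log n)$ search problems in a single linear complementarity problem, each of them invisible until the previous one has been solved.
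\end{abstract}

\section{Introduction}

A combinatorial abstraction of an algebraic problem usually has many more instances than the problem itself. This makes lower bounds easier to prove, but also harder to interpret, since the hard instances may be ones that the algebraic problem never produces. In this paper, we study lower bounds for sink-finding in unique sink orientations that do come from linear complementarity problems.

In the \emph{P-Matrix Linear Complementarity Problem} (\textsc{P-LCP}), the input is a vector $q$ and a matrix $M$ whose principal minors are all positive. We look for vectors $w,z\geq 0$ with $w-Mz=q$ and $w^Tz=0$. Stickney and Watson~\cite{SW78} turned such an instance into an orientation of the $n$-cube in which each face has exactly one sink, and whose global sink encodes the solution. The \emph{unique sink orientations} (USOs) arising in this way are called \emph{P-cubes}, or \emph{realizable}. Klaus~\cite{Klaus} extended the reduction to Todd's complementarity problem on P-matroids (\textsc{P-OMCP})~\cite{Todd}, which gives the larger class of \emph{P-matroid USOs}. In the model of \szabo{} and Welzl~\cite{SzW01}, an algorithm accesses the orientation only by querying vertices, and each query reveals the directions of the incident edges.

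For general USOs, Schurr and \szabo{}~\cite{SS04} proved that deterministic algorithms need $\Omega(n^2/\log n)$ queries, and much stronger bounds have appeared recently~\cite{BDM,BFHS}. For P-cubes and P-matroid USOs, the best bound we are aware of is due to Borzechowski and Weber~\cite{BW}: deterministic algorithms need $n$ queries. Their adversary keeps a degenerate face around the sink and gives up one of its dimensions for each query, so the argument cannot go beyond $n$.

We show that deterministic algorithms need $\Omega((n/\log n)^{4/3})$ queries on P-cubes (Theorem~\ref{thm:det}), and that randomized algorithms need $\Omega((n/\log n)^{7/6})$ queries (Theorem~\ref{thm:rand}). The same bounds follow for P-matroid USOs (Corollary~\ref{cor:matroid}). The linear bound of~\cite{BW} holds for every fixed generic P-matrix, whereas we choose both $M$ and $q$. No superlinear bound can hold for every generic P-matrix, because on K-matrices all pivot rules finish after linearly many steps~\cite{FFGL}.

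Our starting point is the scheme of Schurr and \szabo{}. The adversary plays in \emph{phases}. In each phase it answers many queries according to a decoy orientation, then fixes $O(\log n)$ coordinates and starts again in the resulting face. In a general USO this face can be oriented from scratch. In a P-cube it cannot. The matrix entries that make later phases hard are present at every vertex, so the algorithm might learn them early, and they might destroy the current decoy.

We address this with three ingredients. First, we hide the face by a rank-one negative feedback term, which changes no sign as long as the coordinates involved receive inputs of equal magnitude. Second, we route all feedback through a chain of \emph{passwords}, so that only one decoy is switched on at a time. Third, we arrange the coordinates in a planar grid and run each decoy along a different line. This allows us to scale each phase so that the entries belonging to all other phases become negligible. The exponent $4/3$ comes from the number of point-line incidences in the grid.

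\subsection{Related Work}

The \textsc{P-LCP} is treated in detail in the book of Cottle, Pang and Stone~\cite{CPS}. Before the linear bound of~\cite{BW}, an $\Omega(\log n)$ bound for P-cubes was proved by Weber and Widmer, see~\cite{GWW}. For general USOs, Batziou, Fearnley, Hollender and Savani~\cite{BFHS} proved bounds of $\Omega(n^3/\log n)$ for deterministic and $\Omega(n^2/\log n)$ for randomized algorithms. Balig\'acs, Disser and Mosis~\cite{BDM} proved a randomized bound of $n^{\Omega(\log n)}$, even for acyclic USOs. These constructions are not known to be realizable. The adversary of Schurr and \szabo{} can even be forced to leave the class of P-matroid USOs~\cite{BW}.

Several of our ideas have predecessors. Our deterministic adversary for a single phase is a variant of the one in~\cite{SS04}. Our feedback term is an algebraic counterpart of the \emph{face surgery} of~\cite{BFHS} and of the similar operation in~\cite{BDM}, and we borrow the word \emph{safe} from~\cite{BFHS}. Composing perturbations of different orders of magnitude is the technique of~\cite{BW}. The grid is the standard example with many point-line incidences~\cite{Elekes}. Such examples were used to pack many unique shortest paths into one graph by Coppersmith and Elkin~\cite{CE}, and ordered path systems of a similar kind are studied in~\cite{BHT}.

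\subsection{Paper Overview}

Section~\ref{sec:prelim} fixes our notation and gives a convenient way to write down P-cubes. In Section~\ref{sec:blueprints} we describe the hard orientations combinatorially, by what we call \emph{blueprints}. In Section~\ref{sec:realization} we prove that every blueprint is realized by a \textsc{P-LCP}. The lower bounds are derived in Section~\ref{sec:bounds}, which needs no further linear algebra.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$, $\ind{\cdot}$ for the indicator of a statement, and $\dist$ for the Hamming distance. Logarithms are binary.

\subsection{Unique Sink Orientations}

We use $\pmo^n$ as the vertex set of the $n$-cube. We describe an orientation by a map $D\colon\pmo^n\to\pmo^n$, where the edge at $v$ in dimension $i$ points to its endpoint with $i$-th coordinate $D(v)_i$. This edge is thus outgoing if and only if $D(v)_i\neq v_i$, and $v$ is a sink if and only if $D(v)=v$. The orientation is a \emph{USO} if it induces exactly one sink on each face. A \emph{sink-finding algorithm} adaptively queries values $D(v)$ and then outputs a vertex, which should be the sink. Only the queries are counted.

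\subsection{P-LCP and P-OMCP}

Let $M$ be an $n\times n$ P-matrix and $q\in\mathbb{R}^n$. For each vertex $v$, the equation $w-Mz=q$ has a unique solution with $w_i=0$ whenever $v_i=+1$ and $z_i=0$ whenever $v_i=-1$. The other variable of the pair $w_i,z_i$ is the $i$-th \emph{basic variable}. The instance is \emph{non-degenerate} if no basic variable is zero at any vertex. In that case, we let the edge at $v$ in dimension $i$ be outgoing if and only if the $i$-th basic variable is negative. The result is a USO~\cite{SW78}, the \emph{P-cube} of $(M,q)$.

We call $(M,q)$ \emph{generic} if any $n$ columns of $[I;-M;-q]$ are linearly independent. The oriented matroid of these columns is then a non-degenerate extension of a uniform P-matroid, and the USO which Klaus' reduction assigns to it is the P-cube of $(M,q)$, see~\cite{BW,Klaus}. This is the only fact about oriented matroids that we need.

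\subsection{Switching Systems}

\begin{definition}
A \emph{switching system} is a family of linear systems $x=A(v)x+b$, one for each $v\in\pmo^n$, where $b\in\mathbb{R}^n$ is fixed and the $i$-th column of the matrix $A(v)$ depends only on $v_i$. It is \emph{regular} if $\det(I-A(v))>0$ for all $v$. We then write $x(v)$ for the solution at $v$.
\end{definition}

The following is a form of the standard correspondence between complementarity problems and absolute value equations, see for example~\cite{MM}.

\begin{lemma}\label{lem:switching}
For every regular switching system there is a generic \textsc{P-LCP} instance whose P-cube $D$ satisfies $D(v)_i=\sgn x(v)_i$ whenever $x(v)_i\neq0$.
\end{lemma}
\begin{proof}
Let $B(v)=I-A(v)$, and let $B_+$ and $B_-$ be its values at $(+1,\ldots,+1)$ and $(-1,\ldots,-1)$. Put $M=B_-^{-1}B_+$ and $q=-B_-^{-1}b$. The $i$-th column of $B_-^{-1}B(v)$ is that of $M$ if $v_i=+1$, and that of $I$ otherwise. The principal minor of $M$ on $\{i:v_i=+1\}$ therefore equals $\det B(v)/\det B_->0$, so $M$ is a P-matrix.

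The equation $w-Mz=q$ is equivalent to $B_+z-B_-w=b$. Hence the $i$-th basic variable at $v$ is $v_i\,x(v)_i$. Generic instances are dense, and a small enough perturbation of $(M,q)$ preserves the signs of all principal minors and all non-zero basic variables.
\end{proof}

\section{Blueprints for Hard Orientations}\label{sec:blueprints}

Let $n$ be sufficiently large, and let $T\geq 4096$ be the largest power of four with $36\,T^3\log T\leq n$. Then $T=\Theta((n/\log n)^{1/3})$. We set
\[
k=16\log T,\qquad N=2T^3,\qquad R=T^3/4,\qquad \ell=T/2 .
\]
There will be $R$ phases. Since $k(N+R)\leq n$, we can choose $N+R$ disjoint groups of $k$ coordinates each. We call $N$ of them \emph{blocks}, and the other $R$ groups $\Pi_1,\ldots,\Pi_R$ \emph{passwords}. Any remaining coordinates are \emph{idle}. For a vector $x$ and a group $c$, we write $x[c]=(x_{c,1},\ldots,x_{c,k})$ for the restriction of $x$ to $c$.

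\subsection{Lines}

We identify the set of blocks with the grid $\Blocks=[T]\times[2T^2]$. For $m\in[T]$ and $o\in[T^2]$, the \emph{line} of slope $m$ and offset $o$ is the sequence of the blocks $(i,mi+o)$ for $i=1,\ldots,T$. Lines are always traversed from left to right.

\begin{lemma}\label{lem:heights}
For every line $\Lambda$ there is a function $h\colon\Blocks\to[N]$ which is strictly increasing along $\Lambda$, and strictly decreasing along every other line whose slope is at least that of $\Lambda$.
\end{lemma}
\begin{proof}
Let $\Lambda$ have slope $m$ and offset $o$, and let $\Delta(i,j)=j-mi-o$. Put $h'(i,j)=i$ if $\Delta(i,j)=0$, and $h'(i,j)=-2T\Delta(i,j)-i$ otherwise. This function increases along $\Lambda$ and decreases along the other lines of slope $m$. In one step along a steeper line, the term $-2T\Delta$ drops by at least $2T$, while the term $\pm i$ rises by at most $2T-1$. We obtain $h$ by replacing each value of $h'$ by its rank.
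\end{proof}

Each phase $p$ will use up one block $K_p$, its \emph{key block}. Given $K_1,\ldots,K_{p-1}$, let $\Lambda_p$ be the line of slope $\lceil 4p/T^2\rceil$ with smallest offset that differs from $\Lambda_1,\ldots,\Lambda_{p-1}$ and has at least $\ell$ blocks outside $\{K_1,\ldots,K_{p-1}\}$. Such a line exists. Indeed, there are $T^2$ disjoint lines of this slope, fewer than $T^2/4$ of them have been used, and fewer than $R/\ell=T^2/2$ of them contain more than $\ell$ key blocks. The \emph{track} $L_p$ is the sequence of the first $\ell$ blocks of $\Lambda_p$ outside $\{K_1,\ldots,K_{p-1}\}$.

Let $h_p$ be the function given by Lemma~\ref{lem:heights} for $\Lambda_p$. Then
\begin{equation}\label{eq:heights}
h_p\text{ is strictly increasing along }L_p\text{, and strictly decreasing along }L_{p'}\text{ for all }p'>p .
\end{equation}

\subsection{Programs}

The decoy of a phase is computed by a simple branching program that reads the blocks of the track. We fix a set $\States\subseteq\pmo^k$ of $T$ \emph{states} such that
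\begin{equation}\label{eq:code}
\dist(g,g')\geq k/4\quad\text{and}\quad\dist(g,-g')\geq k/4\qquad\text{for all distinct }g,g'\in\States .
\end{equation}
By Hoeffding's inequality, $T$ random words fail this condition with probability at most $T^2e^{-k/8}<1$, so such a set exists. We also fix a \emph{start state} $g_0\in\States$.

\begin{definition}[Program]
A \emph{program} on a track $(c_1,\ldots,c_\ell)$ places a \emph{test} $(g_i,f_i,J_i,g_i')$ at some of the positions $i\in[\ell]$, where $g_i,g_i'\in\States$, $f_i\in\pmo^k$ and $J_i\subseteq[k]$. We call $g_i$ the \emph{state} of the test and $g_i'$ its \emph{successor}.

The \emph{run} of the program on a vertex $v$ is the following sequence of states $\zeta_1,\ldots,\zeta_\ell$. We start with $\zeta_1=g_0$. A test at position $i$ \emph{fires} if $\zeta_i=g_i$ and $v_{c_i,e}=f_{i,e}$ for all $e\in J_i$. We put $\zeta_{i+1}=g_i'$ if a test fires at position $i$, and $\zeta_{i+1}=\zeta_i$ otherwise. We say that the block $c_i$ \emph{displays} $\zeta_i$, and that all blocks off the track display $g_0$.
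\end{definition}

In the decoy, the edges of each block point towards the word that it displays, up to a global sign.

\subsection{Locks}

\begin{definition}[Blueprint]
A \emph{blueprint} consists of $R$ \emph{phases}. Phase $p$ consists of a program on the track $L_p$, a block $K_p$ of $L_p$ at which this program has no test, and two words $s_p,\pi_p\in\pmo^k$.
\end{definition}

We call $K_1,\Pi_1,K_2,\Pi_2,\ldots,K_R,\Pi_R$, in this order, the \emph{locks} of the blueprint. The \emph{secret} of $K_p$ is $s_p$, and the secret of $\Pi_p$ is $\pi_p$. At a vertex $v$, a coordinate of a lock is \emph{wrong} if $v$ differs from the secret there. A lock is \emph{closed} if it has a wrong coordinate, and \emph{open} otherwise.

The first closed lock, if there is one, is the \emph{origin} of $v$. The \emph{sign} $\tau$ of $v$ is $+1$ if the origin is a key block. If the origin is a password, $\tau$ is the entry of $v$ at its last wrong coordinate. The \emph{stage} of $v$ is the least $j$ such that $\Pi_j$ is closed and comes strictly after the origin. If there is no such $j$, or no origin, then $v$ has no stage. Informally, the origin emits a signal of sign $\tau$, and the next closed password diverts this signal into its own program.

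A key block has to imitate the decoy at most vertices, although its secret is what the algorithm is looking for. To describe its behavior, we fix weights $\kappa_1,\ldots,\kappa_k\in[1,1+1/k]$ which are linearly independent over $\mathbb{Q}$. For $u,s,g\in\pmo^k$ and $W=\{e:u_e\neq s_e\}$, we define $\Gamma(u,s,g)\in\pmo^k$ by
\begin{equation}\label{eq:gamma}
\Gamma(u,s,g)_e=\begin{cases}
g_e&\text{if }W\subseteq\{e\},\\[2pt]
\sgn\Big(\kappa_eg_e-\dfrac{s_e}{|W|}\displaystyle\sum_{e'\in W}\kappa_{e'}s_{e'}g_{e'}\Big)&\text{otherwise.}
\end{cases}
\end{equation}
The number in the second case is not zero, as some weight other than $\kappa_e$ occurs in it.

\begin{example}
For illustration, take $k=3$, $\kappa_2<\kappa_3$, $s=(+,+,+)$ and $g=(+,-,-)$. At $u=(-,-,+)$ we have $W=\{1,2\}$. The two terms of the sum almost cancel and $\Gamma(u,s,g)=g$, so only the decoy is seen. At $u=g$ we have $W=\{2,3\}$ and $\Gamma(u,s,g)=(+,+,-)$. The sink of the decoy thus has an outgoing edge, which leads towards $s$.
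\end{example}

\begin{definition}\label{def:follows}
An orientation $D$ \emph{follows} a blueprint if the conditions below hold at every vertex $v$ that has a stage. Here $j$ is the stage of $v$, $\tau$ is its sign, and $\zeta_c$ is the word displayed by block $c$ when the program of phase $j$ is run on $v$.
\begin{itemize}[leftmargin=1.2cm]
\item[(D1)] On every lock before the origin, and on the origin if it is a password, $D(v)$ equals the secret.
\item[(D2)] All entries of $D(v)$ on passwords after the origin are $\tau$. All idle entries are $+1$.
\item[(D3)] On every block $c\notin\{K_1,\ldots,K_j\}$ we have $D(v)[c]=\tau\zeta_c$.
\item[(D4)] On every key block $K_p$ with $p\leq j$ that is not before the origin, we have $D(v)[K_p]=\Gamma(v[K_p],s_p,\tau\zeta_{K_p})$, with one exception: if $K_p$ is the origin and $e$ is its only wrong coordinate, then the entry at $e$ is $s_{p,e}$.
\end{itemize}
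\end{definition}

These conditions determine $D(v)$ completely, and they refer only to the phases $1,\ldots,j$. We now single out the queries that also reveal nothing about the locks of the current phase.

\begin{definition}
Let $\zeta$ be the word displayed by $K_p$ when the program of phase $p$ is run on $v$. The vertex $v$ is \emph{safe for phase $p$} if $\Pi_p$ is closed, and $K_p$ has both a wrong coordinate where $v[K_p]$ agrees with $\zeta$ and a wrong coordinate where it disagrees with $\zeta$.
\end{definition}

\begin{lemma}\label{lem:safe}
Fix the phases $1,\ldots,p-1$. There is a function $I_p$ with the following property. If $D$ follows a blueprint beginning with these phases, and $v$ is safe for phase $p$ of this blueprint, then $D(v)=I_p(v,\rho)$, where $\rho$ is the run of the program of phase $p$ on $v$. Furthermore, $v$ is not a sink.
\end{lemma}
\begin{proof}
Both $K_p$ and $\Pi_p$ are closed, so $v$ has a stage $j\leq p$. The first $p-1$ phases tell us whether the origin is one of their locks, and if so, which one. If it is not, the origin is $K_p$ and $\tau=+1$. In both cases, these phases and $v$ determine $\tau$ and $j$. If $j<p$, they determine $D(v)$.

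Let $j=p$. The blocks $K_1,\ldots,K_{p-1}$ are off the track $L_p$ and display $g_0$. Thus the first $p-1$ phases determine $D(v)$ on these blocks, on all passwords, and on the idle coordinates. We claim that $D(v)[c]=\tau\zeta_c$ for all other blocks $c$, which is determined by $\rho$. For $c\neq K_p$ this is (D3). For $c=K_p$, safety says that $|W|\geq2$ and that the sum in~\eqref{eq:gamma} has terms of both signs. Its absolute value is at most $(|W|-1)(1+1/k)-1<|W|$, so (D4) gives $\tau\zeta_c$ as well.

Finally, the origin has an outgoing edge. This is immediate if it is a password or has only one wrong coordinate. Otherwise, take the numbers in the second case of~\eqref{eq:gamma} for $e\in W$ and multiply each by $s_e$. The results are non-zero and sum to zero. One of them is positive, and at this wrong coordinate $D(v)$ agrees with the secret.
\end{proof}

\section{Realizing Blueprints by P-LCPs}\label{sec:realization}

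In this section we fix a blueprint and construct a regular switching system whose signs follow it. The system depends on a parameter $\eps>0$. Throughout this section, asymptotic notation refers to $\eps\to0$, and its constants may depend on the blueprint, and hence on $n$. As there are finitely many vertices, one sufficiently small $\eps$ will work for all of them. Norms are maximum norms.

\subsection{The Construction}

Let $H=8^T$ and $\eta_{R+1}=\eps$. For $p=R,\ldots,1$ we put
\[
\eps_p=\eta_{p+1}^2,\qquad \eta_p=\eps_p^{H(N+1)},\qquad a_p(c)=\eps_p^{H\,h_p(c)}\quad\text{for }c\in\Blocks .
\]
Earlier phases have smaller parameters. The number $a_p(c)$ is the scale of block $c$ in phase $p$, and
\begin{equation}\label{eq:eta}
\eta_p\leq\eps_p^H\,a_p(c)\qquad\text{for all }c\in\Blocks .
\end{equation}
Let $\delta=\eta_1^{kR+1}$. The \emph{strength} of the lock $K_p$ is $\lambda_p=\delta^{2p-1}$, and the strength of $\Pi_p$ is $\lambda'_p=\delta^{2p}$. Each lock is thus weaker than the previous one by a factor of $\delta$.

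We now list the equations at a vertex $v$. The only unknowns are the entries of $x$. All other quantities are abbreviations for affine functions of $x$. An idle coordinate $i$ has the equation $x_i=1$.

\paragraph*{Blocks}
Each block $c$ receives an \emph{input} $y[c]\in\mathbb{R}^k$, defined below. If $c$ is not a key block, its equation is $x[c]=y[c]$. For the key block $K_p$, with set $W_p$ of wrong coordinates, it is
\begin{equation}\label{eq:key}
x[K_p]=y[K_p]+(\lambda_p-\mu_p)\,s_p,\qquad\text{where}\quad \mu_p=\frac1{\eta_p}\sum_{e\in W_p}s_{p,e}\,x_{K_p,e}.
\end{equation}

\paragraph*{Passwords}
A \emph{signal} $t$ passes through all password coordinates in order. We put $t_{1,1}=\mu_1+\cdots+\mu_R$ and $t_{p+1,1}=t_{p,k+1}$. For $e\in[k]$, the equation and the next value of the signal are
\begin{equation}\label{eq:password}
x_{\Pi_p,e}=t_{p,e}+2^e\lambda'_p\,\pi_{p,e},\qquad
t_{p,e+1}=t_{p,e}-(1-\eta_p)\,\ind{v_{\Pi_p,e}\neq\pi_{p,e}}\,x_{\Pi_p,e}.
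\end{equation}
The \emph{diverted signal} $d_p$ is the sum of $x_{\Pi_p,e}$ over the wrong coordinates $e$ of $\Pi_p$.

\paragraph*{Programs}
Consider phase $p$, with track $(c_1,\ldots,c_\ell)$. For a test at position $i$, we define its \emph{reading}
\[
r_{p,i}=\sum_{e\in J_i}g_{i,e}\Big(\ind{v_{c_i,e}\neq f_{i,e}}\,x_{c_i,e}-\beta_e\Big).
\]
Here $\beta_e=\ind{s_{p',e}\neq f_{i,e}}\,\lambda_{p'}s_{p',e}$ if $c_i$ is a key block $K_{p'}$, and $\beta_e=0$ otherwise. Note that $c_i=K_{p'}$ is possible only for $p'>p$. The constants $\beta_e$ remove the term $\lambda_{p'}s_{p'}$ of~\eqref{eq:key} from the reading when $K_{p'}$ is open.

For each position $i$ and state $g$ we have a \emph{wire} $\omega_{p,i}(g)$. We start with $\omega_{p,1}(g)=\ind{g=g_0}\,d_p$. If there is no test at $i$, then $\omega_{p,i+1}=\omega_{p,i}$. Otherwise, with $\alpha_{p,i}=\eps_p^{8^{T-i}}$, we put
\begin{equation}\label{eq:wire}
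\omega_{p,i+1}(g)=\ind{g\neq g_i}\,\omega_{p,i}(g)+\ind{g=g_i}\,\alpha_{p,i}\frac{r_{p,i}}{a_p(c_i)}+\ind{g=g_i'}\,\alpha_{p,i}^2\,\omega_{p,i}(g_i).
\end{equation}
In words, the wire of the state $g_i$ is led through the block $c_i$, which interrupts it if the test fires. A much weaker copy bypasses the block and joins the wire of the successor.

The contribution of phase $p$ to the inputs is
\[
y_p[c_i]=a_p(c_i)\sum_{g\in\States}\omega_{p,i}(g)\,g,\qquad\text{and}\qquad y_p[c]=a_p(c)\,d_p\,g_0\quad\text{for $c$ off the track }L_p .
\]
If $c\in\{K_1,\ldots,K_p\}$, we additionally multiply the $e$-th entry of $y_p[c]$ by $\kappa_e$, for each $e$. Finally, we put $y[c]=y_1[c]+\cdots+y_R[c]$.

\medskip
Every abbreviation above is an affine function, with coefficients independent of $v$, of terms $\ind{v_i\neq\sigma}\,x_i$ with fixed $\sigma\in\pmo$. We have therefore defined a switching system.

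\subsection{Regularity}

We begin with two formulas. First, we can solve~\eqref{eq:key} in terms of the input. Dropping the index $p$ and the name of the block, we have $\eta\mu=\sum_{e\in W}s_ey_e+|W|(\lambda-\mu)$, and so
\begin{equation}\label{eq:solved}
\mu=\frac{|W|\lambda+\sum_{e\in W}s_ey_e}{\eta+|W|},\qquad
x=y+\frac{\eta\lambda-\sum_{e\in W}s_ey_e}{\eta+|W|}\,s .
\end{equation}
Second, by~\eqref{eq:wire}, each wire is a combination with bounded coefficients of $d_p$ and of the quotients $r_{p,i}/a_p(c_i)$ at earlier positions. We have $a_p(c)\leq\eps_p^H$, and by~\eqref{eq:heights} also $a_p(c)/a_p(c_i)\leq\eps_p^H$ if $c_i$ precedes $c$ on $L_p$. Hence
\begin{equation}\label{eq:gain}
\|y_p[c]\|=O\Big(\eps_p^H\Big(|d_p|+\sum_i|r_{p,i}|\Big)\Big),
\end{equation}
where the sum ranges over the tests that precede $c$ on $L_p$, and is empty if $c$ is off the track.

\begin{lemma}\label{lem:regular}
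For sufficiently small $\eps$, the switching system is regular.
\end{lemma}
\begin{proof}
Fix $v$. Delete all constant terms, and multiply all inputs $y[c]$ by a factor $\theta\in[0,1]$. Formulas~\eqref{eq:solved} and~\eqref{eq:gain} remain valid, with all strengths replaced by zero. Consider a solution $x$ of this homogeneous system, and let $Y=\max_c\|y[c]\|$. By~\eqref{eq:solved}, all $x[c]$ and all $\mu_p$ are $O(Y)$. By~\eqref{eq:password}, so are all password entries. Thus all $d_p$ and all readings are $O(Y)$, and~\eqref{eq:gain} gives $Y=O(\eps Y)$, uniformly in $\theta$. For small $\eps$ it follows that $Y=0$ and $x=0$.

The determinant of the system is therefore non-zero for all $\theta\in[0,1]$. For $\theta=0$ the matrix is block triangular. The key block $K_p$ contributes the factor $1+|W_p|/\eta_p$, and every other coordinate contributes $1$. By continuity, the determinant is also positive for $\theta=1$.
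\end{proof}

\subsection{The Signs of the Solution}

We now fix a vertex $v$ with stage $j$ and sign $\tau$, and consider $x=x(v)$. Let $S$ be the strength of the origin. Locks before the origin have strength at least $S/\delta$, and locks after it have strength at most $\delta S$. In particular, $\lambda_p\leq\delta S$ for all $p>j$. We first follow the signal through the passwords.

\begin{lemma}\label{lem:signal}
All inputs are $o(S)$, and all readings and diverted signals are $O(S)$. We have $\tau d_j>0$, $|d_j|=\Theta(S)$, and $d_p=O(\eta_jS)$ for $p>j$. The signs of $x$ satisfy (D1) and (D2).
\end{lemma}
\begin{proof}
Let $Y=\max_c\|y[c]\|$. The locks before the origin are open. If such a lock is a key block $K_p$, then $\mu_p=0$ and $x[K_p]=y[K_p]+\lambda_ps_p$, so any reading at it is $O(Y)$ by the choice of the $\beta_e$. If it is a password $\Pi_p$, it leaves the signal unchanged and has $d_p=0$. All other locks have strength at most $S$. By~\eqref{eq:password} and~\eqref{eq:solved}, all $\mu_p$, $t_{p,e}$, $d_p$ and $r_{p,i}$ are thus $O(S+Y)$. Now~\eqref{eq:gain} gives $Y=O(\eps(S+Y))$, so $Y=o(S)$. This proves the first sentence. It also shows that on the locks before the origin the term containing the strength dominates, as required by (D1).

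Let $t^*$ be the signal entering the first password after the origin. Suppose that the origin is a key block. By~\eqref{eq:solved}, its $\mu_p$ is $(1+o(1))S$, and all other $\mu_p$ are $o(S)$. So $t^*=(1+o(1))S$.

Suppose instead that the origin is a password $\Pi_p$. Then $\mu_1,\ldots,\mu_R$ are all $o(S)$, and so is $t_{p,1}$. In any password, the signal changes only at wrong coordinates $e$, where~\eqref{eq:password} gives
\begin{equation}\label{eq:wrong}
t_{p,e+1}=\eta_p\,t_{p,e}+(1-\eta_p)\,2^e\lambda'_p\,v_{\Pi_p,e}.
\end{equation}
In the origin this equals $(1+o(1))\,2^eS\,v_{\Pi_p,e}$. Consequently $|t_{p,e}|\leq(2^{e-1}+o(1))S$ for all $e$, and $x_{\Pi_p,e}$ has sign $\pi_{p,e}$. This completes (D1). Moreover, the sign of $t^*$ is set by the last wrong coordinate. In both cases, $t^*$ has sign $\tau$ and $|t^*|=\Theta(S)$.

After the origin, \eqref{eq:wrong} shows that a wrong coordinate of $\Pi_p$ multiplies the signal by $\eta_p$ and adds $O(\delta S)$. Each password entry of $x$ after the origin thus equals $\chi t^*+O(\delta S)$, where $\chi$ is the product of the factors collected between the origin and this coordinate. Since $\chi\geq\eta_1^{kR}$ and $\delta=o(\eta_1^{kR})$, the entry has sign $\tau$. This gives (D2). The first wrong password coordinate after the origin lies in $\Pi_j$. It has $\chi=1$, and all later coordinates have $\chi\leq\eta_j$. Hence $d_j=(1+o(1))t^*$, and $d_p=O(\eta_jS)$ for $p>j$.
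\end{proof}

Next we show that the inputs are dominated by the program of phase $j$. We write $a=a_j$, and $\zeta_c$ for the word displayed by $c$ in the run of this program on $v$. Let $\hat\zeta_c$ be the vector with entries $\kappa_e\zeta_{c,e}$ if $c\in\{K_1,\ldots,K_j\}$, and let $\hat\zeta_c=\zeta_c$ otherwise.

\begin{lemma}\label{lem:inputs}
For every block $c$ there is a number $U_c>0$ with $U_c=O(S)$ and $U_c=\Omega(\eps_j^{H/2}S)$ such that
\begin{equation}\label{eq:input}
y[c]=\tau\,a(c)\,U_c\,\big(\hat\zeta_c+O(\eps_j)\big).
\end{equation}
If $c\notin\{K_1,\ldots,K_j\}$, then for every $e\in[k]$,
\begin{equation}\label{eq:output}
\tau\zeta_{c,e}\,x_{c,e}\text{ is positive, and lies between }\Omega\big(\eps_j^{1/2}a(c)U_c\big)\text{ and }O\big(a(c)U_c\big).
\end{equation}
\end{lemma}
\begin{proof}
We use induction over the columns of the grid, from left to right. Consider a block $c$, and assume the lemma for all blocks in earlier columns. These include all blocks that precede $c$ on any track.

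\paragraph*{Other phases}
We claim that
\begin{equation}\label{eq:foreign}
\|y_p[c]\|=O\big(\eps_j^H\,a(c)\,S\big)\qquad\text{for all }p\neq j .
\end{equation}
For $p<j$ we have $\eps_p\leq\eta_j$. By~\eqref{eq:gain} and Lemma~\ref{lem:signal}, $\|y_p[c]\|=O(\eta_jS)$, and the claim follows from~\eqref{eq:eta}. For $p>j$ we have $d_p=O(\eta_jS)$, so it remains to bound the readings in~\eqref{eq:gain}. Let $c'$ precede $c$ on $L_p$. Then $c'\notin\{K_1,\ldots,K_j\}$, so by induction a reading at $c'$ is $O(a(c')S+\delta S)$. By~\eqref{eq:heights}, $h_j(c')>h_j(c)$, and thus $a(c')\leq\eps_j^Ha(c)$. As $\delta\leq\eta_j$, this proves~\eqref{eq:foreign}.

\paragraph*{The wires of phase $j$}
If $c$ is off the track $L_j=(c_1,\ldots,c_\ell)$, we put $U_c=\tau d_j$, and~\eqref{eq:input} follows from Lemma~\ref{lem:signal} and~\eqref{eq:foreign}. Now let $c$ be on the track. We drop the index $j$ from wires, readings and the numbers $\alpha_{j,i}$. Let $\zeta_1,\ldots,\zeta_\ell$ be the run, and let $U_i=\tau\omega_i(\zeta_i)$. This will be the number $U_{c_i}$. We show for all positions $i$ up to that of $c$ that $U_i>0$ and
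\begin{equation}\label{eq:invariant}
U_i=O(S),\qquad U_i=\Omega\big(\alpha_1^2\cdots\alpha_{i-1}^2S\big),\qquad \omega_i(g)=O(\alpha_i^4U_i)\quad\text{for }g\neq\zeta_i .
\end{equation}
Since $2(8^{T-1}+\cdots+1)<H/2$, the second estimate implies $U_i=\Omega(\eps_j^{H/2}S)$.

For $i=1$, \eqref{eq:invariant} follows from Lemma~\ref{lem:signal}. For the step from $i$ to $i+1$, note that $\alpha_{i+1}^4=\alpha_i^{1/2}$. There is nothing to show if there is no test at $i$. Otherwise $c_i\notin\{K_1,\ldots,K_j\}$, and~\eqref{eq:output} holds for $c_i$ by induction. By~\eqref{eq:eta} and $\alpha_i^4\geq\eps_j^{H/2}$, the constants $\beta_e$ contribute only $O(\delta S/a(c_i))=O(\eps_j^HS)=O(\alpha_i^4U_i)$ to $r_i/a(c_i)$. In particular, $r_i/a(c_i)=O(U_i)$. We distinguish three cases.
\begin{itemize}
\item \emph{We have $\zeta_i\neq g_i$.} The wire of $g_i$ becomes $O(\alpha_iU_i)$, and the last term of~\eqref{eq:wire} is $O(\alpha_i^6U_i)$. So $U_{i+1}=(1+o(1))U_i$, and all other wires are $O(\alpha_iU_i)$.
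\item \emph{We have $\zeta_i=g_i$, and the test does not fire.} At least one indicator in $r_i$ is non-zero. By~\eqref{eq:output}, all terms $g_{i,e}x_{c_i,e}$ have sign $\tau$, so $\tau r_i/a(c_i)$ is positive and $\Omega(\eps_j^{1/2}U_i)$. Since $\eps_j\geq\alpha_i$, the number $U_{i+1}$ is positive and $\Omega(\alpha_i^{3/2}U_i)$. All other wires are $O(\alpha_i^2U_i)$.
\item \emph{The test fires.} Only the constants remain in $r_i$, so $r_i/a(c_i)=O(\alpha_i^4U_i)$. The wire of $\zeta_{i+1}=g_i'$ gives $U_{i+1}=(1+o(1))\alpha_i^2U_i$. All other wires are $O(\alpha_i^4U_i)$.
\end{itemize}
In each case $U_{i+1}$ lies between $\Omega(\alpha_i^2U_i)$ and $O(U_i)$, and all other wires are $O(\alpha_i^{1/2}U_{i+1})$. This proves~\eqref{eq:invariant}. Together with~\eqref{eq:foreign}, it yields~\eqref{eq:input}.

\paragraph*{The block itself}
If $c$ is not a key block, then $x[c]=y[c]$, and~\eqref{eq:output} is clear. Let $c=K_p$ with $p>j$. By~\eqref{eq:input}, all entries of $y[c]$ have the same absolute value $a(c)U_c$, up to a relative error of $O(\eps_j)$. Moreover, $\lambda_p\leq\delta S=O(\eps_j\,a(c)U_c)$. So~\eqref{eq:solved} gives
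\[
\left|\frac{\tau\zeta_{c,e}\,x_{c,e}}{a(c)U_c}-1\right|\;\leq\;\frac{|W_p|}{\eta_p+|W_p|}+O(\eps_j)\;\leq\;1-\frac{\eta_p}{k+1}+O(\eps_j).
\]
Since $\eta_p\geq\eta_{j+1}=\eps_j^{1/2}$, this proves~\eqref{eq:output}.
\end{proof}

The last step is the reason why later key blocks cannot be detected. Their feedback terms may almost cancel an input whose entries have equal magnitude, but they never change its signs.

\begin{theorem}\label{thm:realization}
For every blueprint there is a generic \textsc{P-LCP} instance whose P-cube follows the blueprint.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:switching} and~\ref{lem:regular}, it suffices to check the signs of $x(v)$ for small $\eps$. Lemma~\ref{lem:signal} gives (D1) and (D2), and~\eqref{eq:output} gives (D3). For (D4), let $c=K_p$ with $p\leq j$ be the origin or come after it, and let $g=\tau\zeta_c$. By~\eqref{eq:input}, we have $y_{c,e}=a(c)U_c(\kappa_eg_e+o(1))$. By~\eqref{eq:eta}, we have $\eta_p\lambda_p\leq\eta_jS=o(a(c)U_c)$.

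If $W_p\not\subseteq\{e\}$, then~\eqref{eq:solved} shows that $x_{c,e}/(a(c)U_c)$ converges to the non-zero number in the second case of~\eqref{eq:gamma}. If $W_p\subseteq\{e\}$, then~\eqref{eq:solved} simplifies to
\[
x_{c,e}=\frac{\eta_p}{\eta_p+|W_p|}\,\big(y_{c,e}+\lambda_ps_{p,e}\big).
\]
If $c$ is the origin, then $W_p=\{e\}$, $\lambda_p=S$ and $y_{c,e}=o(S)$, so the sign is $s_{p,e}$. Otherwise $\lambda_p\leq\delta S=o(a(c)U_c)$, and the sign is $g_e$.
\end{proof}

We have made no attempt to bound the encoding length of the instance, since it plays no role in the query model.

\section{The Query Complexity of Sink-Finding in P-Cubes}\label{sec:bounds}

For each blueprint we fix a P-cube as in Theorem~\ref{thm:realization}. It remains to choose the phases such that many queries are safe. We let every algorithm query its output as an additional last query, and then continue with arbitrary queries. It also continues arbitrarily if it receives inconsistent answers. It then suffices to bound the time until the sink is queried. From now on, asymptotic notation refers to $n\to\infty$ again.

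\subsection{Deterministic Algorithms}

To recognize the key block, an algorithm has to set it close to the displayed word or to its negative. Whenever it tries this on several new blocks, the adversary places a test at the first of them. This changes what all later blocks display, so each query eliminates at most one candidate.

\begin{lemma}\label{lem:detphase}
Given the track $L_p$, there is an adversary that receives $\ell-1$ vertices one by one, answers each with a sequence of $\ell$ states, and then chooses phase $p$ such that the following holds. Each answer is the run of the program on the respective vertex, and all $\ell-1$ vertices are safe for phase $p$.
\end{lemma}
\begin{proof}
Let $L_p=(c_1,\ldots,c_\ell)$. We say that a word $u$ is \emph{near} a state $g$ if $\dist(u,g)<k/8$ or $\dist(u,-g)<k/8$. By~\eqref{eq:code}, a word is near at most one state. The adversary starts with the program without tests and adds at most one test per vertex. It maintains two invariants for all vertices $v$ received so far. First, the answer given for $v$ is the run $\zeta_1,\ldots,\zeta_\ell$ of the current program on $v$. Second, at no position $i$ without a test is $v[c_i]$ near $\zeta_i$.

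On receiving a new vertex $v$, the adversary computes its run. If the second invariant holds for $v$, it returns this run. Otherwise, let $i$ be the first position at which it fails. The adversary picks a state $g'$ which is not $g_0$, is not the successor of any test, and is such that none of $v[c_{i+1}],\ldots,v[c_\ell]$ is near $g'$. Fewer than $2\ell=|\States|$ states are excluded. It adds the test $(\zeta_i,v[c_i],[k],g')$ at position $i$ and returns the new run.

The new test does not fire for any earlier vertex $v'$. Indeed, if $v'$ reaches position $i$ in state $\zeta_i$, then $v'[c_i]$ is not near $\zeta_i$ and hence differs from $v[c_i]$. So the earlier runs are unchanged. For $v$, the new test fires. The state of every test is $g_0$ or the successor of an older test, so no test has state $g'$, and the run stays in $g'$ until the end. By the choice of $i$ and $g'$, both invariants hold.

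After $\ell-1$ vertices, some block of the track still has no test. We take it as $K_p$. Each of the vertices agrees with the word displayed by $K_p$ in at least $k/8$ coordinates, and disagrees with it in at least $k/8$ coordinates. For a uniformly random $s_p$, the set of wrong coordinates misses one of these two sets with probability at most $2\cdot2^{-k/8}=2/T^2$. By the union bound, some $s_p$ works for all $\ell-1$ vertices. Finally, we let $\pi_p$ be a word that none of them has on $\Pi_p$.
\end{proof}

\begin{theorem}\label{thm:det}
For every deterministic sink-finding algorithm $\Alg$ in dimension $n$, there is a generic \textsc{P-LCP} instance $(M,q)$ on whose P-cube $\Alg$ needs $\Omega\big((n/\log n)^{4/3}\big)$ queries to find the sink.
\end{theorem}
\begin{proof}
We build a blueprint phase by phase. Once the phases $1,\ldots,p-1$ are fixed, so are the track $L_p$ and the function $I_p$ of Lemma~\ref{lem:safe}. We pass each of the next $\ell-1$ queries $v$ to the adversary of Lemma~\ref{lem:detphase}, obtain a run $\rho$, and answer with $I_p(v,\rho)$. Then we fix phase $p$ as chosen by this adversary.

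Let $D$ be the P-cube of the final blueprint. Every query was safe for the phase in which it was answered. By Lemma~\ref{lem:safe}, all answers agree with $D$, and none of the first $R(\ell-1)$ queries is the sink. Discounting the query at its output, $\Alg$ needs at least
\[
R(\ell-1)=\frac{T^3}{4}\Big(\frac T2-1\Big)=\Omega\big((n/\log n)^{4/3}\big)
\]
queries on $D$.
\end{proof}

\subsection{Randomized Algorithms}

Against randomized algorithms, the tests have to be placed in advance. Let $m=2\sqrt T$ and $Q=m/128$, so that $\ell=m^2/8$. We fix a set $\States'\subseteq\States$ of $m$ states that contains $g_0$.

Given the track $L_p=(c_1,\ldots,c_\ell)$, we draw phase $p$ as follows, with all choices uniform and independent. For each position $i$ we draw a \emph{label} $(g_i,\sigma_i,J_i)\in\States'\times\pmo\times2^{[k]}$ and a successor $g_i'\in\States'$. The \emph{full program} has the test $(g_i,\sigma_ig_i,J_i,g_i')$ at every position $i$. We also draw a position $i^*$ and the secrets $s_p$ and $\pi_p$. We put $K_p=c_{i^*}$, and obtain the program of phase $p$ by deleting the test at $i^*$.

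We call a vertex \emph{harmless} if it is safe for phase $p$ and the test at $i^*$ does not fire in the full program. The two programs have the same run on a harmless vertex.

\begin{lemma}\label{lem:randphase}
Suppose that $Q$ vertices are chosen one by one, each as a function of the runs of the full program on the previous ones. Then all of them are harmless with probability at least $2/3$.
\end{lemma}
\begin{proof}
For a state $g\in\States'$ and a word $u$, let $E(g,u)$ be the set of labels whose test fires when it is reached in state $g$ and its block holds $u$. The \emph{mass} of a set of labels is its probability under the uniform distribution. The mass of $E(g,u)$ is $(2^{-\dist(u,g)}+2^{-\dist(u,-g)})/(2m)$. By~\eqref{eq:code}, at most one of the $2m$ words $\pm g$ has distance less than $k/8$ from $u$. Therefore
\begin{equation}\label{eq:mass}
\sum_{g\in\States'}\operatorname{mass}E(g,u)\leq\frac{1+2m/T^2}{2m}\leq\frac1m\qquad\text{for every }u .
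\end{equation}

We expose the full program gradually, following the $Q$ runs position by position. When a test fires for the first time, we say that it is \emph{discovered}, and we reveal first its label and then its successor. When an undiscovered test does not fire, we only learn that its label is not in the respective set $E(g,u)$, whose elements become \emph{excluded} at this position. At any time, the labels and successors of the undiscovered tests are conditionally independent. Each successor is uniform, and each label is uniform among those not excluded. By~\eqref{eq:mass}, the excluded labels at a position have mass at most $Q/m\leq1/2$. We stop the process early if $m/4$ tests have been discovered. Let $X$ be the number of discovered tests at the end, and $\nu_i$ the mass of the labels excluded at position $i$.

\paragraph*{Few tests are discovered}
Consider a moment at which a test has just been discovered, and its successor $g'$ is not yet revealed. The probability that $g'$ is the state of a discovered test is at most $1/4$. If it is not, the run stays in $g'$ until it discovers another test. For an undiscovered later test whose block holds $u$, the probability that its label lies in $E(g',u)$ is at most
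\[
\frac1m\sum_{g\in\States'}2\operatorname{mass}E(g,u)\leq\frac2{m^2}.
\]
The same run thus makes a further discovery with probability at most $1/4+2\ell/m^2=1/2$. Hence each run discovers at most two tests in expectation, and $\mathbb{E}[X]\leq2Q$. By Markov's inequality, we stop early with probability at most $8Q/m$.

Whenever an undiscovered test at position $i$ is reached, the conditional probability that it fires is at least the mass of the labels that would otherwise become newly excluded. Summing over all steps, we also get $\mathbb{E}[\nu_1+\cdots+\nu_\ell]\leq\mathbb{E}[X]\leq2Q$.

\paragraph*{Few secrets are ruled out}
The process is independent of $i^*$, $s_p$ and $\pi_p$. Condition on an outcome in which it was not stopped early. The test at $i^*$ has fired with probability $X/\ell$, and some vertex opens $\Pi_p$ with probability at most $Q2^{-k}$.

Suppose that $i^*=i$ is the position of an undiscovered test, and that some vertex violates the safety condition on $K_p$. Let this vertex reach position $i$ in state $g$ and have the word $u$ on $K_p$. Then for some $\sigma\in\pmo$, no coordinate $e$ satisfies both $u_e\neq s_{p,e}$ and $u_e\neq\sigma g_e$. So $u$ agrees with $\sigma g$ on $J=\{e:s_{p,e}=\sigma g_e\}$. This means that $(g,\sigma,J)\in E(g,u)$, and this label is excluded at position $i$. For fixed $g$ and $\sigma$, the set $J$ is uniformly distributed, because $s_p$ is. A union bound over the $2m$ pairs $(g,\sigma)$ shows that such a violation has probability at most $2m\nu_i$.

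Altogether, some vertex fails to be harmless with probability at most
\[
\frac{8Q}m+\frac{2Q}{\ell}+Q2^{-k}+\frac{2m\cdot2Q}{\ell}
=\frac{40Q}{m}+\frac{16Q}{m^2}+Q2^{-k}\leq\frac{41Q}m<\frac13 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rand}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. For every randomized sink-finding algorithm $\Alg$ in dimension $n$, there is a generic \textsc{P-LCP} instance $(M,q)$ on whose P-cube $\Alg$ finds the sink within $c\,(n/\log n)^{7/6}$ queries with probability at most $2^{-cn/\log n}$.
\end{theorem}
\begin{proof}
We draw the $R$ phases one after another as above, and let $D$ be the P-cube of the resulting blueprint. By averaging over the random choices of the algorithm, it suffices to bound the success probability of a deterministic algorithm on this random P-cube.

We simulate the algorithm in $R$ rounds. In round $p$ we answer up to $Q$ queries $v$ by $I_p(v,\rho)$, where $\rho$ is the run of the full program of phase $p$ on $v$. If a query is not harmless, we end the round without answering it, and it becomes the first query of the next round. By Lemma~\ref{lem:safe}, every answer we give agrees with $D$, and no answered query is the sink. In particular, the simulation is an initial part of the true execution on $D$.

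The state of the algorithm at the start of round $p$ depends only on the random choices for earlier phases. By Lemma~\ref{lem:randphase}, conditioned on these choices, round $p$ answers $Q$ queries with probability at least $2/3$. The number of such rounds thus dominates a binomial variable with parameters $R$ and $2/3$. By Hoeffding's inequality, it is at least $R/2$ except with probability $e^{-R/18}$. So the sink is among the first $RQ/2$ queries with probability at most $e^{-R/18}$. The theorem follows, since $R=\Theta(n/\log n)$ and $RQ=\Theta(T^{7/2})=\Theta((n/\log n)^{7/6})$.
\end{proof}

\subsection{P-OMCP}

The instances in Theorems~\ref{thm:det} and~\ref{thm:rand} are generic. As recalled in Section~\ref{sec:prelim}, their P-cubes are therefore also produced by Klaus' reduction, and we obtain the following.

\begin{corollary}\label{cor:matroid}
On the $n$-dimensional P-matroid USOs given by non-degenerate extensions of uniform P-matroids, deterministic sink-finding takes $\Omega((n/\log n)^{4/3})$ queries in the worst case. Randomized sink-finding with any constant success probability takes $\Omega((n/\log n)^{7/6})$ queries.
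\end{corollary}

We do not know whether the almost quadratic bound of Schurr and \szabo{} holds for P-cubes, or even for P-matroid USOs.

\end{document}
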